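\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pserr}{p_{\text{s-err}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\title{The Optimal Strong-Adversarial Error\\ Beyond Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong-adversarial perturbation has length at most $\eps$ and moves the input by at most $\delta$ along the signal direction. Shi and Ding computed the resulting error of linear classifiers on two spherical Gaussians with equal variances. They concluded that a constant signal-to-noise ratio (SNR) gives robustness even when $\eps$ is of order $\sqrt d$. For other data they proposed the gradient of the likelihood ratio as the signal direction, and left the analysis open. We extend their formula to smooth nonlinear classifiers on concentrated data, and find the exact high-dimensional limit of the best error over all measurable classifiers. The limit contains one new term, a transport cost created by the curvature of the log-likelihood ratio. We evaluate it for Gaussian classes with unequal covariance matrices and for independent smooth log-concave noise. For a signal spread evenly over the coordinates, the Gaussian is the only such noise for which constant SNR suffices at $\eps\asymp\sqrt d$. For every other one, all classifiers fail once $\eps$ exceeds an explicit multiple of $d^{1/4}$, and at larger radii the required SNR is of order $\eps^2/\sqrt d$.
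\end{abstract}

\section{Introduction}

Accurate classifiers of high-dimensional data can often be fooled by small perturbations \citep{Szegedy}. For concentrated data distributions this weakness is shared by all classifiers \citep{Shafahi,Mahloujifar}. \citet{ShiDing} pointed out that the usual definition also counts perturbations that really change the class. Their \emph{strong-adversarial} examples obey a total budget $\eps$ and a separate budget $\delta$ along the signal direction. Their main theorem gives the resulting error of a linear classifier on the balanced mixture of $N(\mu_\pm,\sigma^2I_d)$. For the Bayes classifier and every $\eps\ge\delta$, this error is
\begin{equation}\label{eq:old}
\Phi\Big(-\frac{\mu-\delta}{\sigma}\Big),\qquad \mu=\tfrac12\norm{\mu_+-\mu_-},
\end{equation}
where $\Phi$ is the standard normal distribution function. Constant SNR thus protects against perturbations as long as the noise, whereas ordinary robustness needs SNR of order $\sqrt d$.

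For general data, Shi and Ding suggested using the direction of $\nabla L(x)$ as the signal direction at $x$, where $L$ is the log-likelihood ratio. They expected robust classifiers to be close to the Bayes classifier. Other work has found the optimal robust error for Gaussian classes with a common covariance and a fixed perturbation set \citep{Bhagoji,Dan,Dobriban}, and for several one-dimensional laws \citep{PydiJog}. \citet{Vilucchio} analyze attacks on linear classifiers that are orthogonal to a linear ground truth. In none of these formulas does the restricted direction depend on the input. To our knowledge, the error under the general definition has not been computed in any high-dimensional model where it does.

In this paper we compute it. Under concentration and smoothness assumptions, Theorem~\ref{thm:given} extends the formula of Shi and Ding to nonlinear classifiers. Our main result, Theorem~\ref{thm:main}, shows that the best error over \emph{all} classifiers is asymptotically the ordinary robust error of the one-dimensional score $L$ at radius
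\[
r=\delta\,\E\norm{\nabla L}+\tfrac12\Gamma(\eps).
\]
Here $\Gamma$ is a transport cost that does not depend on $\delta$ or on the class proportions, and that vanishes when $L$ is affine.

We then evaluate $\Gamma$. For Gaussian classes with unequal covariances it is a minimum over two scalars (Theorem~\ref{thm:gauss}). For balanced classes with centers $\pm\mu(1,\dots,1)/\sqrt d$ and independent noise of density $e^{-V}$, the best error is
\begin{equation}\label{eq:new}
\Phi\bigg(-\Big[\mu\sqrt I-\delta\sqrt{J/I}-\frac{\sup V'''-\inf V'''}{4\sqrt I}\,\frac{\eps^2}{\sqrt d}\Big]_+\bigg)+o(1),
\end{equation}
where $I=\E V''$ and $J=\E (V'')^2$ (Theorem~\ref{thm:iid}). For Gaussian noise and $\delta\le\mu$ this is \eqref{eq:old}. For any other noise the last term is present, and at $\eps\asymp\sqrt d$ strong-adversarial robustness needs SNR of order $\sqrt d$ after all (Theorem~\ref{thm:snr}).

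Section~\ref{sec:theory} derives the general rates. Section~\ref{sec:models} makes them explicit and describes optimal defenses. Section~\ref{sec:disc} compares the results with earlier work and states their limits. The lemmas and the model computations are proved in the Appendix.

\section{Strong-Adversarial Rates of General Classifiers on Concentrated Data}\label{sec:theory}

We begin with the definitions. We then study when two inputs can be perturbed to the same point, and use the answer to obtain the rates.

\subsection{Definitions and Assumptions}

The two classes have fixed probabilities $\lambda_\pm\in(0,1)$ and laws $P_\pm$ on $\R^d$ with positive $C^2$ densities $\varphi_\pm$. Put $L=\log(\varphi_+/\varphi_-)$. Where $\nabla L\ne0$, the signal direction is $n(x)=\nabla L(x)/\norm{\nabla L(x)}$. Vector norms are Euclidean and matrix norms are operator norms.

\begin{defi}[\citealp{ShiDing}, Sections 2.1 and 4]
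The attack set of $x$ is
\[
D(x)=\{y:\ \norm{y-x}\le\eps,\ \ |\nabla L(x)\cdot(y-x)|\le\delta\norm{\nabla L(x)}\}.
\]
For a Borel classifier $C$, let $A_\pm=\{x: C=\pm\text{ on all of }D(x)\}$. The strong-adversarial-error rate of $C$ is
\[
\pserr(C)=\lambda_+P_+(A_+^c)+\lambda_-P_-(A_-^c).
\]
\end{defi}
The sets $A_\pm^c$ are analytic, so these probabilities are defined. We write $p^*=\inf_C\pserr(C)$. Constant classifiers show that $p^*\le\lambda_{\min}:=\min(\lambda_+,\lambda_-)$.

Limits are taken as $d\to\infty$, possibly along a subsequence. The budget $\delta>0$ and the constant $K$ are fixed, while the laws, $\eps$ and $\rho$ depend on $d$. Throughout this section we assume the following.
\begin{itemize}
\item[(A1)] There is a law $Q$ on $\R^d$ such that $\KL(P_\pm\|Q)\le K$, and $\Var_Q f\le K$ for every $1$-Lipschitz $f$.
\item[(A2)] $\norm{\nabla^2L}\le\rho$ everywhere, $\eps\to\infty$, $\rho\eps\to0$, and $G_d:=\E_Q\norm{\nabla L}\to G\in(0,\infty)$.
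\end{itemize}
The divergence bound says that the SNR is bounded. The variance bound follows from a Poincar\'e inequality and does not require independence. Note that (A2) allows $\rho\eps^2$, the second-order change of $L$ under an attack, to be unbounded.

Call sets $T=T_d$ \emph{typical} if $Q(T)\to1$. Then also $P_\pm(T)\to1$, because $P_\pm(A)\log(1/Q(A))\le K+\log2$ for all $A$. Fix a sequence $h\to\infty$ with $h=o(\eps)$ and $\rho\eps h\to0$. Since $\norm{\nabla L}$ is $\rho$-Lipschitz, the set
\[
T_0=\big\{x:\ \big|\norm{\nabla L(x)}-G_d\big|\le\rho h\big\}
\]
is typical. Finally, $f=\dist(\cdot,A)$ satisfies $(\E_Qf)^2\le(1-Q(A))\E_Qf^2$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:blow}
\E_Q\dist(\cdot,A)^2\le K/Q(A).
\end{equation}
In particular, $\{\dist(\cdot,A)<h\}$ is typical whenever $\liminf Q(A)>0$.

\subsection{The Overlap of Attack Sets}

If $D(x)$ meets $D(x')$, no classifier can have both $x\in A_+$ and $x'\in A_-$. The first lemma gives a sufficient condition for this.

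\begin{lem}\label{lem:meet}
Let $n(x)$ and $n(x')$ form an angle $2\vartheta<\pi$. Suppose that $y$ is within distance $\eps\cos\vartheta-\delta$ of both $x$ and $x'$, and that
\[
|n(x)\cdot(y-x)-n(x')\cdot(y-x')|\le2\delta.
\]
Then $D(x)\cap D(x')\neq\emptyset$.
\end{lem}

To express this condition through the score, define
\[
B(x,y)=L(y)-L(x)-\nabla L(x)\cdot(y-x),\qquad \Delta(x,x',y)=B(x',y)-B(x,y).
\]
Then
\begin{equation}\label{eq:id}
\nabla L(x')\cdot(y-x')-\nabla L(x)\cdot(y-x)=L(x)-L(x')-\Delta(x,x',y).
\end{equation}
So $\Delta$ is the score gap that the attacker closes without using the budget $\delta$.

\begin{defi}
The curvature cost at radius $\eps$ is $\Gamma(\eps)=\sup\E\,\Delta(\xi,\xi',Y)$. The supremum is over random triples such that $\xi$ and $\xi'$ both have law $Q$, and $\norm{Y-\xi},\norm{Y-\xi'}\le\eps$ almost surely.
\end{defi}

A defender can try to cancel $B$ by adding a continuous function $\psi$ to the score. We measure what remains by
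\[
\osc_\eps(\psi)=\E_{x\sim Q}\Big[\max_{\norm{y-x}\le\eps}\big(\psi(y)+B(x,y)\big)-\min_{\norm{y-x}\le\eps}\big(\psi(y)+B(x,y)\big)\Big].
\]

\begin{lem}\label{lem:dual}
Fix $0\le t<t'$ and $b>0$.
\begin{itemize}
\item[(a)] $\inf_\psi\osc_{t'\eps}(\psi)\le\Gamma(t'\eps)$.
\item[(b)] Suppose that $\limsup\osc_{t'\eps}(\psi_d)<b$. After a constant is subtracted from each $\psi_d$, there is a typical set $T$ such that $|\psi_d(y)+B(x,y)|\le b/2$ for all $x\in T$ and $\norm{y-x}\le t\eps$.
\item[(c)] Suppose that $\xi,\xi'\sim Q$ and that, with probability tending to one, $\norm{Y-\xi},\norm{Y-\xi'}\le t\eps$ and $\Delta(\xi,\xi',Y)\ge b$. Then $\liminf\Gamma(t'\eps)\ge b$.
\end{itemize}
\end{lem}

To obtain a limit for $p^*$ we use one more assumption. It will be verified for the models of Section~\ref{sec:models}.
\begin{itemize}
\item[(A3)] The law of $L$ under $P_\pm$ converges weakly to a probability law $\pi_\pm$ on $\R$. Also $\Gamma(t\eps)\to\gamma(t)$ for $t\in[0,2]$, where $\gamma$ is finite and continuous.
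\end{itemize}
The next lemma shows that the attacker can close any gap up to $\gamma(1)$, between any two sets that are not negligible.

\begin{lem}\label{lem:attain}
Assume (A3), and fix $|b|\le\gamma(1)$ and $\eta>0$. There is $t'<1$ with the following property. If $\liminf Q(A)>0$ and $\liminf Q(A')>0$, then for large $d$ there are $x\in A$, $x'\in A'$ and a point $y$ within $t'\eps$ of both, such that $|\Delta(x,x',y)-b|\le\eta$.
\end{lem}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Strong-Adversarial-Error Rates}\label{sec:rates}

\paragraph{The rate of a given classifier}
Let $C_F$ output `$+$' exactly where $F>0$. Assume that $F$ is $C^2$, with $\norm{\nabla^2F}\le\rho$ and $\E_Q\norm{\nabla F}\le K$. Put
\[
g_\pm(x)=\max_{y\in D(x)}\pm\big(F(x)-F(y)\big).
\]
Then $A_+=\{F>g_+\}$ and $A_-=\{F\le-g_-\}$. We show that $g_\pm$ are nearly constant.

The set $T_1=T_0\cap\{\norm{\nabla F}\le K+1\}$ is typical. Let $x,\tilde x\in T_1$ be within distance $h$. For large $d$ we have $\norm{n(x)-n(\tilde x)}\le4\rho h/G$. The plane rotation $O$ taking $n(x)$ to $n(\tilde x)$ therefore has $\norm{O-I_d}\le4\rho h/G$, and it maps $D(x)-x$ onto $D(\tilde x)-\tilde x$. For $\norm v\le\eps$,
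\[
\big|[F(x+v)-F(x)]-[F(\tilde x+Ov)-F(\tilde x)]\big|\le\rho h\eps+(K+1+\rho\eps)\frac{4\rho h\eps}{G}=:\eta_d .
\]
Thus $|g_\pm(x)-g_\pm(\tilde x)|\le\eta_d$. Let $\bar g_\pm$ be a median of $g_\pm$ under $Q$. By \eqref{eq:blow}, a typical point is within $h$ of both $T_1\cap\{g_\pm\le\bar g_\pm\}$ and $T_1\cap\{g_\pm\ge\bar g_\pm\}$. So $|g_\pm-\bar g_\pm|\le\eta_d$ on a typical set, which proves the following.

\begin{thm}\label{thm:given}
Assume (A1) and (A2), let $F$ be as above, and put
\[
e(\eta)=\lambda_+P_+(F\le\bar g_++\eta)+\lambda_-P_-(F>-\bar g_--\eta).
\]
Then $e(-\eta_d)-o(1)\le\pserr(C_F)\le e(\eta_d)+o(1)$, where $\eta_d=O(\rho\eps h)\to0$.
\end{thm}

Suppose $F(x)=w\cdot x+b$ with $\norm w=1$, and let $\theta(x)\in[0,\pi/2]$ be the angle between the lines spanned by $w$ and $n(x)$. Lemma~1 of \citet{ShiDing} gives $g_\pm=\beta\cos\theta+\sqrt{\eps^2-\beta^2}\sin\theta$ with $\beta=\min(\eps\cos\theta,\delta)$. In their model $\theta$ is constant, the error terms vanish, and $e(0)$ is the formula of their Theorem~2.

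\paragraph{The optimal rate: upper bound}
Now assume (A3) as well. For $r>0$, define the one-dimensional robust error
\begin{equation}\label{eq:R}
R(r)=\inf\big\{\lambda_+\pi_+(S_+^c)+\lambda_-\pi_-(S_-^c):\ S_\pm\subset\R\text{ Borel},\ \dist(S_+,S_-)\ge2r\big\},
\end{equation}
where distances to the empty set are infinite. The function $R$ is nondecreasing. From here on, $r=\delta G+\gamma(1)/2$.

Fix $\eta>0$, and choose $t'>1$ with $\gamma(t')<\gamma(1)+2\eta$. Apply Lemma~\ref{lem:dual}(a,b) with $t=1$ and $b=\gamma(1)+2\eta$, and set $F=L+\psi$. For large $d$, all $x\in T\cap T_0$ and all $y\in D(x)$,
\[
|F(y)-L(x)|=|\nabla L(x)\cdot(y-x)+B(x,y)+\psi(y)|\le r+2\eta .
\]
So $F$ recovers the clean score from the attacked input, up to $r+2\eta$.

Take any $S_\pm$ at distance at least $2(r+3\eta)$. Let $C(y)$ be `$+$' exactly when $\dist(F(y),S_+)<r+3\eta$. If $x\in T\cap T_0$ and $\dist(L(x),S_\pm)<\eta$, then $x\in A_\pm$. The portmanteau theorem for open sets gives $\liminf P_\pm(A_\pm)\ge\pi_\pm(S_\pm)$. Therefore
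\begin{equation}\label{eq:up}
\limsup p^*\le R(r+3\eta).
\end{equation}

\paragraph{The optimal rate: lower bound}
Take any sequence of classifiers. Fix $0<\eta<\delta G/2$ and a large $M$. Partition $(-M,M]$ into finitely many intervals of length at most $\eta$, choosing $M$ and the partition so that no endpoint is an atom of $\pi_\pm$. Pass to a subsequence along which $\pserr$ tends to its lower limit and $Q(A_\pm\cap\{L\in\mathcal I\})$ converges for each interval $\mathcal I$. Let $S_\pm$ be the union of the intervals for which this limit is positive. For the other intervals, $P_\pm(A_\pm\cap\{L\in\mathcal I\})\to0$. Hence
\begin{equation}\label{eq:mass}
\limsup P_\pm(A_\pm)\le\pi_\pm(S_\pm)+\pi_\pm\big((-M,M]^c\big).
\end{equation}

We claim that $\dist(S_+,S_-)\ge2r-4\eta$. Otherwise there are intervals $\mathcal I\subset S_+$, $\mathcal I'\subset S_-$ and points $a\in\mathcal I$, $a'\in\mathcal I'$ with $|a-a'|<\gamma(1)+2\delta G-4\eta$. Choose $|b|\le\gamma(1)$ with $|a-a'-b|\le2\delta G-4\eta$. Apply Lemma~\ref{lem:attain} to
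\[
A=A_+\cap\{L\in\mathcal I\}\cap T_0,\qquad A'=A_-\cap\{L\in\mathcal I'\}\cap T_0 .
\]
The resulting triple satisfies $|L(x)-L(x')-\Delta(x,x',y)|\le2\delta G-\eta$. On $T_0$ we have $\norm{\nabla L-G_dn}\le\rho h$. So \eqref{eq:id} gives, for large $d$,
\[
|n(x)\cdot(y-x)-n(x')\cdot(y-x')|\le\frac{2\delta G-\eta+2\rho h\eps}{G_d}\le2\delta .
\]
Moreover $\norm{\nabla L(x)-\nabla L(x')}\le2\rho\eps\to0$. Thus the angle $2\vartheta$ between $n(x)$ and $n(x')$ tends to zero, and eventually $t'\eps\le\eps\cos\vartheta-\delta$. By Lemma~\ref{lem:meet}, $D(x)$ meets $D(x')$. This contradicts $x\in A_+$ and $x'\in A_-$, and proves the claim.

Combining the claim with \eqref{eq:mass} and letting $M\to\infty$ gives $\liminf p^*\ge R(r-2\eta)$. Letting $\eta\downarrow0$ here and in \eqref{eq:up}, we obtain the main result.

\begin{thm}\label{thm:main}
Assume (A1)--(A3), and let $r=\delta G+\gamma(1)/2$. The best strong-adversarial-error rate over all Borel classifiers satisfies
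\[
R(r-)\le\liminf p^*\le\limsup p^*\le R(r+).
\]
In particular, $p^*\to R(r)$ if $R$ is continuous at $r$.
\end{thm}

In the models below, $\pi_\pm=N(\pm2s^2,4s^2)$ for some $s>0$. Write the Bayes error of $N(\pm u,1)$, $u>0$, as
\[
\cE(u)=\lambda_+\Phi\Big(-u-\frac{\kappa}{2u}\Big)+\lambda_-\Phi\Big(-u+\frac{\kappa}{2u}\Big),\qquad\kappa=\log\frac{\lambda_+}{\lambda_-},
\]
and extend it continuously by $\cE(u)=\lambda_{\min}$ for $u\le0$. Then
\begin{equation}\label{eq:Rgauss}
R(r)=\cE\big(s-r/(2s)\big).
\end{equation}
This one-dimensional formula is known \citep{Dobriban}, and we recall a proof. Divide the score by $2s$, so that the laws become $N(\pm s,1)$. For $0\le b<\min(r/(2s),s)$, the sets $S_+-b$ and $S_-+b$ are disjoint. Hence $R(r)\ge\cE(s-b)$. The limiting bound is attained by moving the two Bayes half-lines for $N(\pm(s-r/(2s)),1)$ apart, or by the sets $\R$ and $\emptyset$ when $r\ge2s^2$.

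\section{Explicit Rates and Analysis of Defenses}\label{sec:models}

\subsection{Rates for Gaussian Classes with Unequal Covariances}

Let $P_\pm=N(\mu_\pm,\Sigma_\pm)$, and put
\[
\Sigma=\Sigma_-,\qquad H=\Sigma_-^{-1}-\Sigma_+^{-1},\qquad w=\Sigma_+^{-1}(\mu_+-\mu_-).
\]
Then $\nabla L(x)=w+H(x-\mu_-)$. Let $\tr_+$ denote the sum of the positive eigenvalues. Appendix~\ref{app:gauss} shows that the curvature cost is asymptotically
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)=\inf_{a>0,\ |c|\le a}\Big\{a\eps^2+\frac1a\tr_+\Big(\Sigma^{1/2}\big[(H-cI_d)^2-a^2I_d\big]\Sigma^{1/2}\Big)\Big\}
\end{equation}
whenever this quantity stays bounded, and deduces the following formula. The two covariances need not commute.

\begin{thm}\label{thm:gauss}
Suppose that $\norm\Sigma\le K$, $\eps\to\infty$ and $\eps\norm H\to0$. Suppose also that
\[
w^\top\Sigma w+\tfrac12\tr\big((H\Sigma)^2\big)\to4s^2,\qquad \norm w^2+\tr(H\Sigma H)\to G^2,
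\]
with $s,G\in(0,\infty)$. Then
\[
p^*=\cE\Big(s-\frac{\delta G}{2s}-\frac{\Lambda(\eps)}{4s}\Big)+o(1).
\]
\end{thm}

Shi and Ding set up their model with variances $\sigma_\pm^2$ and then took them equal. Theorem~\ref{thm:gauss} shows how much depends on this. Fix $\sigma_-=\sigma$ and $\norm{\mu_+-\mu_-}=2\mu$. Let $\sigma_+^2=\sigma^2(1+\chi/d)$ for a constant $\chi$, and use their budget $\eps=\eta_a\sigma\sqrt d$ with $0<\eta_a\le2$. Then $H=\tau I_d$ with $\tau\sigma^2d\to\chi$, and $\Lambda(\eps)=|\tau|\eps^2/2$ (Appendix~\ref{app:gauss}). Hence
\begin{equation}\label{eq:sph}
p^*\to\cE\Big(\frac{\mu-\delta}{\sigma}-\frac{|\chi|\eta_a^2\sigma}{8\mu}\Big).
\end{equation}
A relative variance mismatch of order $1/d$ can therefore make every classifier as bad as a constant one. Yet it changes the data law by only $o(1)$ in total variation.

\subsection{Rates for Non-Gaussian Noise}

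Let $\zeta$ have a fixed density $e^{-V}$ on $\R$, where $V$ is convex and $C^3$ with bounded $V''$ and $V'''$. Let $\xi$ have $d$ independent coordinates with this law. The class $P_\pm$ is the law of $\xi\pm\mu(1,\dots,1)/\sqrt d$. Put
\[
I=\E V''(\zeta),\qquad J=\E V''(\zeta)^2,\qquad \omega=\sup V'''-\inf V'''.
\]
Since $V''$ is bounded, $\inf V'''\le0\le\sup V'''$. So $\omega=0$ exactly when the noise is Gaussian. Appendix~\ref{app:iid} shows that $\Gamma(\eps)=\mu\omega\eps^2/\sqrt d+o(1)$ when $\eps=O(d^{1/4})$, which leads to the next theorem.

\begin{thm}\label{thm:iid}
For fixed $\mu>0$ and every sequence $\eps\to\infty$,
\[
p^*=\cE\Big(\mu\sqrt I-\delta\sqrt{J/I}-\frac{\omega}{4\sqrt I}\,\frac{\eps^2}{\sqrt d}\Big)+o(1).
\]
\end{thm}

For balanced classes this is \eqref{eq:new}. If $\omega>0$ and $\mu I>\delta\sqrt J$, the radius at which all classifiers become useless is
\[
\eps_c=2\Big(\frac{\mu I-\delta\sqrt J}{\omega}\Big)^{1/2}d^{1/4}.
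\]
For example, standard logistic noise has $I=1/3$, $J=2/15$ and $\omega=2/(3\sqrt3)$. The argument of $\cE$ is then $\mu/\sqrt3-\delta\sqrt{2/5}-\eps^2/(6\sqrt d)$.

At larger radii the SNR has to grow. Appendix~\ref{app:snr} determines how fast.

\begin{thm}\label{thm:snr}
Suppose the noise is not Gaussian. There are constants $0<c_V<C_V$, depending only on $V$, such that the following holds whenever $\eps/d^{1/4}\to\infty$ and $\eps\le\sqrt d$:
\[
p^*\to\lambda_{\min}\quad\text{if }0<\mu\le c_V\frac{\eps^2}{\sqrt d},
\qquad\qquad
p^*\to0\quad\text{if }\mu\ge C_V\frac{\eps^2}{\sqrt d}.
\]
\end{thm}

\subsection{Optimal Defenses}

When the score is asymptotically Gaussian, the sets $S_\pm$ can be taken to be half-lines or trivial. The classifier constructed in Section~\ref{sec:rates} is then a threshold on $L+\psi$, possibly an infinite one. In Theorem~\ref{thm:iid} the proof shows that $\psi=0$ suffices, so a threshold on the likelihood ratio is asymptotically optimal.

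For Gaussian classes, the likelihood ratio itself can be useless. Take $\eps=\sqrt d$, $\Sigma=I_d$ and $\norm{\mu_+-\mu_-}=2\mu$ with fixed $\mu>\delta$. Let $H=\eps^{-7/4}\Pi$, where $\Pi$ is an orthogonal projection of rank $\lceil\eps\rceil$. Setting $c=0$ in \eqref{eq:Lambda} gives $\Lambda(\eps)\le2\eps\sqrt{\tr H^2}\to0$, so $p^*\to\cE(\mu-\delta)$. However, at every $x$ there is a vector of length $\eps$ in the range of $\Pi$ that is orthogonal to $\nabla L(x)$. Adding it raises $L$ by $\eps^{1/4}/2\to\infty$. Since $L$ is tight under both classes, every classifier $\{L>b\}$ has error at least $\lambda_{\min}-o(1)$.

For commuting covariances the optimal correction is explicit. Put the origin at $\mu_-$, and use an orthonormal basis in which $\Sigma$ and $H$ are diagonal, the latter with entries $H_i$. Suppose $\Lambda(\eps)$ is bounded, and let $(a,c)$ attain \eqref{eq:Lambda} up to $o(1)$. Define
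\[
\tilde H_i=\begin{cases}H_i,&|H_i-c|\le a,\\ c+a^2/(H_i-c),&|H_i-c|>a,\end{cases}
\qquad \psi(y)=\frac12\sum_i(\tilde H_i-H_i)y_i^2 .
\]
Then $\psi(x+v)+B(x,x+v)-\psi(x)=\sum_i[(\tilde H_i-H_i)x_iv_i+\tilde H_iv_i^2/2]$. Bound this from above after subtracting $(a+c)\norm v^2/2$, and from below after adding $(a-c)\norm v^2/2$, in each case by completing squares. Its oscillation over $\norm v\le t\eps$ is then at most
\[
at^2\eps^2+\sum_{|H_i-c|>a}\frac{a(\tilde H_i-H_i)^2x_i^2}{a^2-(\tilde H_i-c)^2}
=at^2\eps^2+\frac1a\sum_i\big[(H_i-c)^2-a^2\big]_+x_i^2 .
\]
So $\osc_{t\eps}(\psi)\le t^2\Lambda(\eps)+o(1)$ for each $t>1$, and this $\psi$ can be used in the upper bound of Section~\ref{sec:rates}. A quadratic classifier is therefore asymptotically optimal. It keeps the eigenvalues of $H$ that lie in $[c-a,c+a]$ and inverts the others into that interval.

\section{Discussions and Conclusions}\label{sec:disc}

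We have determined the best strong-adversarial error under the general definition proposed by \citet{ShiDing}. Their formula \eqref{eq:old} is the case of zero curvature cost. When the level sets of $L$ are curved, long tangential moves can erase part of the signal, and $\Gamma$ measures the part that no classifier can recover.

The closest general result is that of \citet{Bhagoji}; see also \citet{PydiJog}. They express the optimal robust error for balanced classes as a transport cost between the two $d$-dimensional laws, and our use of colliding attack sets and of Kantorovich duality follows them. The identity of Bhagoji et al.\ allows input-dependent attack sets. Their Gaussian evaluation concerns a common covariance and a fixed symmetric convex set, and it already shows that \eqref{eq:old} is optimal over all classifiers when $\delta\le\mu$. What is new here is the reduction to one dimension when the signal direction varies, together with the evaluation of the resulting cost. The step \eqref{eq:blow} is the standard concentration argument for adversarial examples \citep{Shafahi,Mahloujifar}.

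\citet{Fawzi} relate the robustness of a given classifier to the curvature of its own boundary, whereas $\Gamma$ depends only on the data. \citet{RichardsonWeiss} show that unequal covariances can make the Bayes classifier vulnerable to ordinary attacks. Equation~\eqref{eq:sph} shows that they can defeat every classifier under strong attacks. The consistent attacks of \citet{Vilucchio} preserve the ground-truth score itself. If one similarly requires $|L(y)-L(x)|\le\delta G$, the upper bound of Section~\ref{sec:rates} holds with $F=L$ and no curvature term. Restricting the score and restricting its linearization are thus very different requirements in high dimension.

Our formulas are asymptotic. They concern Euclidean budgets, fixed $\delta>0$ and known class laws. Continuity of $\gamma$ is a hypothesis of Theorem~\ref{thm:main}, but not of Theorems~\ref{thm:gauss}--\ref{thm:snr}. The condition $\eps\norm H\to0$ cannot simply be dropped from Theorem~\ref{thm:gauss}. Indeed, take $\Sigma=I_d$, $H=e_1e_1^\top/\eps$ and $\mu_\pm=\pm\mu e_1$ with $\mu>\delta$. The signal direction is $\pm e_1$, so a linear classifier attains $\cE(\mu-\delta)+o(1)$, although $\Lambda(\eps)$ does not tend to zero. The exact error in the presence of such isolated eigenvalues remains open, as does the $\ell_p$ case.

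\section{Appendix}

\subsection{Proofs of Lemmas 1--3}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:meet}]
Write $n=n(x)$, $n'=n(x')$, $a=n\cdot(y-x)$ and $a'=n'\cdot(y-x')$. Let $e=(n+n')/\norm{n+n'}$, so that $n\cdot e=n'\cdot e=\cos\vartheta$. Put $y^*=y-(a+a')e/(2\cos\vartheta)$. Then $|n\cdot(y^*-x)|=|a-a'|/2\le\delta$, and
\[
y^*-x=z+\frac{a-a'}{2\cos\vartheta}\,e,\qquad z=y-x-\frac{a}{\cos\vartheta}\,e .
\]
Since $z\perp n$, we have $|z\cdot e|\le\norm z\sin\vartheta$. The vectors $z$ and $y-x$ have the same projection on $e^\perp$, so $\norm z\cos\vartheta\le\norm{y-x}$. Hence $\norm{y^*-x}\le(\norm{y-x}+\delta)/\cos\vartheta\le\eps$. Thus $y^*\in D(x)$, and by symmetry $y^*\in D(x')$.
\end{proof}

The other two proofs use the bounds
\begin{equation}\label{eq:stab}
|B(x,y)|\le\tfrac\rho2\norm{y-x}^2,\qquad
|B(x,y)-B(\tilde x,y)|\le\rho\norm{x-\tilde x}\max(\norm{y-x},\norm{y-\tilde x}).
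\end{equation}
The second holds because $\nabla_xB(x,y)=-\nabla^2L(x)(y-x)$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(a) We use Kantorovich duality in the following form \citep[Theorem~5.10]{Villani}. Let $c:\R^d\times\R^d\to[-\infty,\infty)$ be upper semicontinuous and bounded above. Then the supremum of $\E c(\xi,\xi')$ over couplings of $Q$ with itself equals the infimum of $\E_Q(f_1+f_2)$ over bounded continuous $f_1,f_2$ with $f_1(x)+f_2(x')\ge c(x,x')$.

Let $c(x,x')$ be the maximum of $\Delta(x,x',y)$ over $y$ within $t'\eps$ of both points, and $-\infty$ if there is no such $y$. It is upper semicontinuous by compactness, and bounded above by \eqref{eq:stab}. A Borel choice of maximizer shows that the supremum over couplings is $\Gamma(t'\eps)$. Given feasible $f_1,f_2$, define the continuous function
\[
\psi(y)=\max_{\norm{x-y}\le t'\eps}\big[-f_1(x)-B(x,y)\big].
\]
For $\norm{x-y}\le t'\eps$ we get $-f_1(x)\le\psi(y)+B(x,y)\le f_2(x)$. So $\osc_{t'\eps}(\psi)\le\E_Q(f_1+f_2)$.

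(b) Let $U(x)\ge W(x)$ be the maximum and minimum in the definition of $\osc_{t'\eps}(\psi)$. Choose $\alpha\in(0,1/2)$ and $b'<b$ such that $\osc_{t'\eps}(\psi)\le(1-2\alpha)b'$ for large $d$. Let $u$ be an $\alpha$-quantile of $U$ and $l$ a $(1-\alpha)$-quantile of $W$. With probability at least $1-2\alpha$, both $U\ge u$ and $W\le l$. Since $U-W\ge0$, it follows that $u-l\le b'$.

The sets $\{U\le u\}$ and $\{W\ge l\}$ each have probability at least $\alpha$. By \eqref{eq:blow}, the set $T$ of points at distance less than $h$ from both is typical. Let $x\in T$ and $\norm{y-x}\le t\eps$. For large $d$ we have $t\eps+h\le t'\eps$, so \eqref{eq:stab} gives
\[
l-t'\rho\eps h\le\psi(y)+B(x,y)\le u+t'\rho\eps h .
\]
Subtract $(u+l)/2$ from $\psi$, and use $\rho\eps h\to0$.

(c) Otherwise $\limsup\Gamma(t'\eps)<b'<b$ along a subsequence, for some $b'>0$. By (a) and (b) there is a typical $T$ such that $\Delta(x,x',y)\le b'$ whenever $x,x'\in T$ and $y$ is within $t\eps$ of both. Both $\xi$ and $\xi'$ lie in $T$ with probability tending to one, which contradicts the hypothesis.
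\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attain}]
Exchanging $x$ and $x'$ changes the sign of $\Delta$, so we may assume $b\ge0$. The function $\gamma$ is continuous and $\gamma(0)=0$. We can therefore choose $0<t<t'<t''<1$ with $\gamma(t)>b-\eta$ and $\gamma(t'')<b+\eta$. By Lemma~\ref{lem:dual}(a,b), there is a typical $T$ such that $\Delta(x,x',y)\le b+\eta$ for $x,x'\in T$ and $y$ within $t'\eps$ of both. Replace $A$ and $A'$ by compact subsets of $A\cap T$ and $A'\cap T$ whose probabilities stay bounded below.

Take a triple $(\xi,\xi',Y)$ that attains $\Gamma(t\eps)$ up to $o(1)$. Put $Z=\dist(\xi,A)+\dist(\xi',A')$. By \eqref{eq:blow}, $\E Z^2=O(1)$. So the event $\Omega=\{Z\le(t'-t)\eps\}$ has probability $1-O(\eps^{-2})$. Since $|\Delta(\xi,\xi',Y)|\le\rho\eps^2$,
\[
\E\big[(\Delta(\xi,\xi',Y)-\rho\eps Z)\mathbf 1_\Omega\big]\ge\Gamma(t\eps)-o(1)-O(\rho)-O(\rho\eps)=\gamma(t)-o(1).
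\]
For large $d$, some outcome in $\Omega$ therefore has $\Delta(\xi,\xi',Y)-\rho\eps Z\ge b-\eta$. For this outcome let $y=Y$, and let $x\in A$ and $x'\in A'$ be nearest points to $\xi$ and $\xi'$. Both are within $t'\eps$ of $y$, and \eqref{eq:stab} gives $\Delta(x,x',y)\ge b-\eta$.
\end{proof}

\subsection{Proof of Theorem 3}\label{app:gauss}

Take $Q=P_-$ and $\rho=\norm H$, and put the origin at $\mu_-$.

\paragraph{The score}
The Gaussian Poincar\'e inequality, $\Var_Qf\le\norm\Sigma\,\E_Q\norm{\nabla f}^2$, gives the variance bound in (A1). In particular $\Var_Q\norm{\nabla L}\le K\rho^2\to0$, so $G_d\to G$. After whitening and diagonalizing,
\[
L-\E_QL=\sum_i\big[b_iZ_i+k_i(Z_i^2-1)/2\big]
\]
with independent standard normal $Z_i$. Here $\max|k_i|\le K\rho\to0$ and $\sum_i(b_i^2+k_i^2/2)\to4s^2$. For each fixed real $t$,
\[
\log\E_Qe^{t(L-\E_QL)}=\sum_i\Big[\frac{t^2b_i^2}{2(1-tk_i)}-\frac{\log(1-tk_i)+tk_i}{2}\Big]\to2s^2t^2 .
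\]
Since $\E_Qe^L=1$, we get $\E_QL\to-2s^2$. Since $\E_{P_+}e^{tL}=\E_Qe^{(t+1)L}$, the limit laws are $\pi_\pm=N(\pm2s^2,4s^2)$. Also $\KL(P_+\|Q)=\E_{P_+}L\le\log\E_Qe^{2L}=O(1)$. So (A1) and (A2) hold for large $d$, after enlarging $K$.

\paragraph{A Gaussian program}
We claim that
\begin{equation}\label{eq:sdp}
\Lambda(\eps)=\max\big\{2\E[u^\top Hz]:\ (u,z)\text{ centered Gaussian},\ \Cov z\preceq\Sigma,\ \E\norm{u\pm z}^2\le\eps^2\big\}.
\end{equation}
The objective and the two budget constraints are linear in the covariance matrix of $(u,z)$. The point $u=z=0$ satisfies both budget constraints strictly, so Lagrange duality holds for them. Give the constraint on $\E\norm{u\pm z}^2$ the multiplier $(a\pm c)/2$, where $|c|\le a$. The Lagrangian is
\[
a\eps^2+\E\big[2u^\top(H-cI_d)z-a\norm u^2-a\norm z^2\big].
\]
For $a>0$ the best choice of $u$ is $(H-cI_d)z/a$. It leaves $a\eps^2+a^{-1}\tr\big([(H-cI_d)^2-a^2I_d]\Cov z\big)$. Maximizing over $0\preceq\Cov z\preceq\Sigma$ gives the expression in \eqref{eq:Lambda}. For $a=0$ the supremum is infinite unless $H=0$, and then both sides of \eqref{eq:sdp} vanish. This proves the claim.

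The constraints imply $\E\norm u^2+\E\norm z^2\le\eps^2$. From \eqref{eq:sdp}, $\Lambda$ is nondecreasing, concave as a function of $\eps^2$, and at most $\rho\eps^2$. If $(u,z)$ is feasible at radius $t\eps$ with $0<t<1$, then $((1-t)u/t,z)$ is feasible at radius $\eps$, by the triangle inequality in $L^2$. Hence
\begin{equation}\label{eq:zero}
\Lambda(t\eps)\le\frac{t}{1-t}\Lambda(\eps).
\end{equation}
If $H=\tau I_d$, the objective is $\tau(\E\norm{u+z}^2-\E\norm{u-z}^2)/2\le|\tau|\eps^2/2$. If also $\Sigma=\sigma^2I_d$ and $\eps\le2\sigma\sqrt d$, equality holds for $\Cov z=\eps^2I_d/(4d)$ and $u=\pm z$. This is the value used in \eqref{eq:sph}.

\paragraph{The curvature cost}
Here $B(x,y)=(y-x)^\top H(y-x)/2$. For a triple admissible in the definition of $\Gamma$, put $u=Y-(\xi+\xi')/2$ and $z=(\xi-\xi')/2$. Then
\[
Y-\xi=u-z,\qquad Y-\xi'=u+z,\qquad \Delta=2u^\top Hz .
\]
Moreover $\E z=0$ and $\Cov z\preceq\Sigma$. The centered Gaussian pair with the same covariance is feasible in \eqref{eq:sdp} and has the same objective. So $\Gamma\le\Lambda$ at every radius.

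It suffices to prove the theorem along subsequences on which $\Lambda(\eps)$ converges in $[0,\infty]$. Suppose first that the limit is finite. By concavity and Helly's selection theorem, we may assume that $\Lambda(t\eps)\to\gamma(t)<\infty$ for all $t\ge0$. The limit is concave in $t^2$, hence continuous for $t>0$. It is continuous at $0$ by \eqref{eq:zero}.

Fix $t>0$, and let $(u,z)$ be optimal in \eqref{eq:sdp} at radius $t\eps$. Choose $k\to\infty$ with $k=o(\eps^2)$ and $\sqrt k\rho\eps\to0$. Let $\Pi$ project onto the eigenvectors of $\Cov u$ with eigenvalue above $t^2\eps^2/k$. Its rank is at most $k$. For $\tilde u=(I_d-\Pi)u$ we have
\begin{gather*}
\E\norm{\tilde u\pm z}^2=\E\norm{(I_d-\Pi)(u\pm z)}^2+\E\norm{\Pi z}^2\le t^2\eps^2+kK,\\
\norm{\Cov(\tilde u\pm z)}\le2t^2\eps^2/k+2K=o(\eps^2),\qquad
|\E[u^\top\Pi Hz]|\le t\eps\rho\sqrt{kK}\to0 .
\end{gather*}
For centered jointly Gaussian vectors $X,X'$, Wick's formula gives
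\[
\Var(X\cdot X')=\tr(\Cov X\Cov X')+\tr\big((\E XX'^\top)^2\big)\le2\norm{\Cov X'}\,\E\norm X^2 ,
\]
where the last step uses $\norm{\E[X_iX']}^2\le\norm{\Cov X'}\,\E X_i^2$. Therefore $\norm{\tilde u\pm z}\le(t+o_P(1))\eps$. Likewise $\Var(\tilde u^\top Hz)\le2K\rho^2t^2\eps^2\to0$, so $2\tilde u^\top Hz\to\gamma(t)$ in probability.

Take an independent $z_0\sim N(0,\Sigma-\Cov z)$, and set $\xi=z_0+z$, $\xi'=z_0-z$ and $Y=z_0+\tilde u$. Both $\xi$ and $\xi'$ have law $Q$. Lemma~\ref{lem:dual}(c) gives $\liminf\Gamma(t'\eps)\ge\gamma(t)$ for every $t'>t$. Together with $\Gamma\le\Lambda$ and the continuity of $\gamma$, this shows that $\Gamma(t\eps)\to\gamma(t)$ for all $t$. So (A3) holds, and Theorem~\ref{thm:main} with \eqref{eq:Rgauss} gives the formula.

If instead $\Lambda(\eps)\to\infty$, choose $\eps'\le\eps$ with $\Lambda(\eps')=4s^2$. Then $\eps'\to\infty$, because $\Lambda(\eps')\le\rho\eps'^2$. By the finite case, the optimal error at radius $\eps'$ tends to $\lambda_{\min}$. Since $p^*$ is nondecreasing in the radius, the same holds at radius $\eps$. \qed

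\subsection{Proof of Theorem 4}\label{app:iid}

Let $Q$ be the law of $\xi$ and put $m=\mu/\sqrt d$. Every log-concave law on $\R$ satisfies a Poincar\'e inequality \citep{Bobkov}, and its products satisfy one with the same constant \citep{Ledoux}. All moments of $\zeta$ are finite, and integration by parts gives $\E V'(\zeta)=0$ and $\E V'(\zeta)^2=I>0$. Hence
\[
\KL(P_\pm\|Q)=d\,\E[V(\zeta\pm m)-V(\zeta)]\le\mu^2\sup V''/2,
\]
and (A1) holds.

The score is $L(x)=\sum_i\ell(x_i)$ with $\ell(x)=V(x+m)-V(x-m)$. Thus $\ell'(x)/(2m)$ and $\ell''(x)/(2m)$ are the averages of $V''$ and $V'''$ over $[x-m,x+m]$. We may take $\rho=2m\sup|V'''|$, and $G=2\mu\sqrt J$. Under $P_\pm$, Taylor's formula gives
\[
L=2m\sum_iV'(\xi_i)\pm2m^2\sum_iV''(\xi_i)+O(dm^3).
\]
By the central limit theorem, $\pi_\pm=N(\pm2s^2,4s^2)$ with $s=\mu\sqrt I$.

If $\omega=0$, then $\rho=0$ and $\Gamma=0$, and Theorem~\ref{thm:main} applies directly. Let $\omega>0$. By passing to subsequences, assume that $\eps^2/\sqrt d\to e_0\in[0,\infty]$. The case $e_0=\infty$ follows from large finite $e_0$ by monotonicity in $\eps$. So let $e_0<\infty$, in which case (A2) holds. We have
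\[
m\inf V'''\,\norm{y-x}^2\le B(x,y)\le m\sup V'''\,\norm{y-x}^2 .
\]
Hence both $\Gamma(t\eps)$ and $\osc_{t\eps}(0)$ are at most $m\omega t^2\eps^2$.

For the lower bound, fix $t,\eta>0$. Choose a compact interval $\mathcal I'$ of positive length such that $V'''\ge\sup V'''-\eta$ on a neighborhood of it. Let $Y\sim Q$. Obtain $\xi'$ by treating the coordinates of $Y$ independently: each coordinate that lies in $\mathcal I'$ is, with probability $p$, redrawn from the law of $\zeta$ conditioned on $\mathcal I'$. Then $\xi'\sim Q$. Choose $p=O(\eps^2/d)$ so that $\E\norm{Y-\xi'}^2=t^2\eps^2$. This squared norm is a sum of independent bounded nonnegative terms whose mean diverges. So $\norm{Y-\xi'}^2=(1+o_P(1))t^2\eps^2$. Changed coordinates move only within $\mathcal I'$, so for large $d$,
\[
B(\xi',Y)\ge m(\sup V'''-\eta)\norm{Y-\xi'}^2 .
\]
Construct $\xi$ from $Y$ in the same way, using an interval near which $V'''\le\inf V'''+\eta$. Then $\Delta(\xi,\xi',Y)\ge\mu e_0t^2(\omega-2\eta)-o_P(1)$. Lemma~\ref{lem:dual}(c) and the upper bound give (A3) with $\gamma(t)=\mu\omega e_0t^2$. Substituting $r=2\delta\mu\sqrt J+\mu\omega e_0/2$ into \eqref{eq:Rgauss} completes the proof. \qed

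\subsection{Proof of Theorem 5}\label{app:snr}

We keep the notation of Appendix~\ref{app:iid}, but $\mu$ may now grow. Of the results in Section~\ref{sec:theory} we use only Lemma~\ref{lem:meet}, whose proof does not use (A1)--(A3). The positive constants $c_1,C_1,C_2,p_0,m_0$ depend only on $V$.

\paragraph{Small SNR}
Put $p=p_0\eps^2/d$, where $p_0<1/16$ and $2p_0\Var\zeta<1/16$. Let $\xi\sim Q$, and obtain $\xi'$ by redrawing each coordinate from the law of $\zeta$, independently with probability $p$. Set $x=\xi+m\mathbf 1$ and $x'=\xi'-m\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Then $x\sim P_+$ and $x'\sim P_-$. The hypothesis gives
\[
m\le c_V,\qquad m\le c_V\sqrt p/p_0,\qquad \mu\le c_V\eps .
\]

Let $k=\ell'/(2m)$. This function is bounded and Lipschitz uniformly in $m$, and $|k-V''|\le m\sup|V'''|$. Since $V''$ is not constant, $\Var k(\zeta)$ is bounded below once $c_V$ is small. Define the vector $q(\xi)=(k(\xi_i))_i/\sqrt{d\,\E k(\zeta)^2}$. Since $pd\to\infty$, Chebyshev's inequality gives
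\[
\norm{\xi-\xi'}^2=(2+o_P(1))\,pd\Var\zeta,\qquad
\norm{q(\xi)-q(\xi')}^2=(2+o_P(1))\,p\,\frac{\Var k(\zeta)}{\E k(\zeta)^2},
\]
and $\norm{q(\xi)}=1+O_P(d^{-1/2})$. Write $n=n(x)=q(x)/\norm{q(x)}$ and $n'=n(x')$. The Lipschitz bound on $k$ yields
\[
\norm{n-q(\xi)}+\norm{n'-q(\xi')}\le C_1m+O_P(d^{-1/2}).
\]
So for small $c_V$, with probability tending to one, $\norm{\xi-\xi'}\le\eps/4$ and $c_1\sqrt p\le\norm{n-n'}\le1$.

Let $y_0=(x+x')/2$. For every $y$,
\begin{equation}\label{eq:offset}
n\cdot(y-x)-n'\cdot(y-x')=(n-n')\cdot(y-y_0)+\tfrac12(n+n')\cdot(\xi'-\xi-2m\mathbf 1).
\end{equation}
The quantity $(q(\xi)+q(\xi'))\cdot(\xi'-\xi)$ is a sum of independent symmetric terms with total variance $O(p)$. Using $m\eps\le\mu$ and $\eps/\sqrt d=O(\sqrt p)$, the last term of \eqref{eq:offset} is therefore at most $C_2\mu+O_P(\sqrt p)$ in absolute value. Moving from $y_0$ along $n-n'$, we reach a point $y$ at which \eqref{eq:offset} vanishes, with
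\[
\norm{y-y_0}\le\frac{C_2\mu}{c_1\sqrt p}+O_P(1)\le\frac{C_2c_V}{c_1\sqrt{p_0}}\,\eps+O_P(1).
\]
Also $\norm{y_0-x}=\norm{y_0-x'}\le\eps/8+\mu$. For small $c_V$, the point $y$ is thus within $\eps/2$ of both $x$ and $x'$ with probability tending to one. Since $\norm{n-n'}\le1$ gives $\vartheta\le\pi/6$, Lemma~\ref{lem:meet} shows that $D(x)$ meets $D(x')$. Hence $P_+(A_+^c)+P_-(A_-^c)\ge1-o(1)$ uniformly over classifiers, and $p^*\to\lambda_{\min}$.

\paragraph{Large SNR}
Here $\mu\to\infty$. Under $P_\pm$ we have $\pm L=\sum_i[V(\xi_i\pm2m)-V(\xi_i)]$. If $m\le m_0$ for a small $m_0$, Taylor's formula shows that this sum has mean at least $I\mu^2$ and variance $O(\mu^2)$. For $y\in D(x)$,
\[
|L(y)-L(x)|\le2\mu\delta\sup V''+m\eps^2\sup|V'''|\le O(\mu)+\mu^2\sup|V'''|/C_V .
\]
This is at most $I\mu^2/2$ when $C_V$ and $d$ are large. By Chebyshev's inequality, the classifier $\{L>0\}$ has error $O(\mu^{-2})$.

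If $m>m_0$, then $\mu^2\ge m_0C_V\eps^2\ge4\eps^2$ for large $C_V$. The linear score $\sum_i(x_i-\E\zeta)/\sqrt d$ has mean $\pm\mu$ and variance $\Var\zeta$, and an attack changes it by at most $\eps\le\mu/2$. Its sign again has error $O(\mu^{-2})$. \qed

\end{document}
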